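# Mixing in Time and Space on All Graphs of Bounded Degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study nearest-neighbor spin systems on an arbitrary graph of bounded degree, with bounded potentials and possibly with permissive hard constraints. We prove that the Glauber dynamics has mixing time $O(n\log n)$, uniformly over finite subsets and boundary conditions, if and only if the maximal correlation between two sets of sites decays exponentially with their distance, with the same uniformity. Both properties are equivalent to spectral independence. The mixing time is assumed only at accuracy $1/4$, and nothing is assumed about the growth of the graph. We also determine when rapid mixing can be certified at a bounded scale. On an infinite connected graph of bounded degree, a finite-size criterion holds for all such systems, with potentials allowed to vary from place to place, if and only if the graph has Yu's Property A.

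## 1 Introduction

For spin systems on $\mathbb Z^d$, the Glauber dynamics converges rapidly exactly when the equilibrium state has rapidly decaying correlations. This was established by Stroock and Zegarlinski [27] and by Martinelli and Olivieri [22]. Dyer, Sinclair, Vigoda and Weitz [13] gave a combinatorial treatment, which isolates two uses of sub-exponential growth. The first is in passing from temporal to spatial mixing. The second is in a *finite-size criterion*, by which good behavior on subsets of one bounded size implies good behavior on all subsets. They point out that their argument for the first breaks down on trees.

In fact neither of the spatial conditions discussed in [13] can characterize rapid mixing on general graphs. For the Ising model on a tree, the influence of one boundary site decays exponentially at every temperature, including those at which mixing is not optimal. On the other hand, the influence of the whole boundary can persist while mixing is optimal [7, 23]. In this paper we ask what the correct equivalence is on a general graph of bounded degree, and which graphs admit a finite-size criterion.

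The answer to the first question is that the equivalence holds on every such graph, once spatial mixing is measured by the *maximal correlation* between two sets of sites. The main step concerns a single Gibbs distribution. It shows that a mixing time of $O(n\log n)$ forces every sufficiently spread-out sum of single-site observables to have variance of the same order as for independent spins. The answer to the second question is a known condition from coarse geometry, Property A [30]. It holds for graphs of uniformly sub-exponential growth, for trees and for planar graphs, and fails for graphs containing a family of expanders.

Part of the picture is already known. Spectral independence [4] implies optimal mixing on graphs of bounded degree, by work of Chen, Liu and Vigoda [12] and Blanca et al. [8], and we use their theorem. Anari, Jain, Koehler, Pham and Vuong [3] observed that spectral independence is necessary for an $O(n)$ *relaxation* time. However, an $O(n\log n)$ mixing time directly bounds the relaxation time only by $O(n\log n)$. On $\mathbb Z^d$ the logarithm can be removed by a finite-size criterion, and in a class of systems closed under disjoint unions it can be removed by taking many copies. On a given expander neither device is available. Our main step removes the logarithm on every graph of bounded degree, so that spectral independence is necessary for optimal mixing time itself.

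Conditions of $L^2$ type have been related to the spectral gap by Berger, Kenyon, Mossel and Peres [7], on trees by Martinelli, Sinclair and Weitz [23], and on lattices by Peyre [25]. See also the recent work of Yin and Khemani [29] for lattices. Our passage from a spectral gap to decay of correlations follows Gosset and Huang [15], and the converse uses a lemma of Bradley [10]. Finite-size criteria for the gap on lattices go back, in the form we use, to Knabe [19], with the inverse-square threshold appearing in [16, 5]. The role of Property A parallels Sako's theorem on localization of operator norms [26].

Section 2 contains the definitions and results, and Sect. 3 the basic tools. Section 4 goes from temporal to spatial mixing, and Sect. 5 goes back. In Sects. 6 and 7 we prove that Property A is, respectively, sufficient and necessary for a finite-size criterion.

## 2 Definitions and statements of results

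### 2.1 Spin systems

Let $G=(V,E)$ be a finite or countable graph with all degrees at most $\Delta$, where $\Delta\ge2$. Distances and diameters are measured in $G$. We write $N[v]$ for the set consisting of $v$ and its neighbors, and $\partial\Psi$ for the outer boundary of $\Psi\subseteq V$.

A spin system has a spin space $S$ of size $q$, a symmetric pair potential $U_{uv}:S\times S\to\mathbb R\cup\{\infty\}$ for each edge, and a self potential $W_v:S\to\mathbb R$ for each site. We assume that all finite values lie in $[-\beta,\beta]$. For finite $\Psi$ and $\tau\in S^{\partial\Psi}$, the Gibbs distribution on $S^\Psi$ is
$$\mu_\Psi^\tau(\sigma)\ \propto\ \exp\Big(-\sum_{uv\in E:\ \{u,v\}\cap\Psi\ne\emptyset}U_{uv}(\sigma_u,\sigma_v)-\sum_{v\in\Psi}W_v(\sigma_v)\Big),$$
where $\sigma=\tau$ on $\partial\Psi$. Configurations of positive probability are *legal*.

As in [13], all systems are assumed *permissive*: for every $\Psi$ and $\tau$, the legal configurations form a nonempty set that is connected under single-site changes. This includes the hard-core model and all *soft* systems, meaning those with finite potentials.

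Conditioning $\mu_\Psi^\tau$ on some of its spins gives another distribution of the same form. Moreover,
$$\mu_\Psi^\tau(\sigma_v=s)>0\quad\Longrightarrow\quad\mu_\Psi^\tau(\sigma_v=s)\ge b:=q^{-\Delta-1}e^{-2\beta(\Delta+1)^2}.\tag{1}$$
Indeed, in any legal configuration we can set $\sigma_v=s$ and then refill the neighbors of $v$ legally. This map is at most $q^{\Delta+1}$-to-one and changes at most $(\Delta+1)^2$ terms of the energy.

### 2.2 The Glauber dynamics

Fix $\mu=\mu_\Psi^\tau$, and let $n=|\Psi|$. Let $E_v$ be the operator that resamples the spin at $v$ given its neighbors. It is defined on all of $S^\Psi$, by permissiveness. On $L^2(\mu)$ it is an orthogonal projection, and $E_u,E_v$ commute unless $u\sim v$.

The Glauber dynamics has transition matrix $\frac1n\sum_vE_v$. Its *mixing time* is the number of steps needed to come within variation distance $1/4$ of $\mu$ from every legal configuration. We also use the continuous-time version, with generator $L=\sum_v(E_v-I)$ and semigroup $P_t=e^{tL}$. Put
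$$\Gamma f(x)=\tfrac12\sum_{v}\sum_yE_v(x,y)\,(f(y)-f(x))^2,\qquad \mathcal E(f)=\mu(\Gamma f)=\sum_v\|(I-E_v)f\|_2^2 .$$
The *relaxation constant* $K_\Psi^\tau$ is the least $K\ge1$ such that $\operatorname{Var}f\le K\mathcal E(f)$ for all $f$. Thus an $O(n)$ relaxation time for the discrete chain corresponds to a bounded relaxation constant.

### 2.3 Temporal and spatial mixing

**Definition 2.1** ([13]). *The system has* optimal temporal mixing *if there are $C,c>0$ such that, for all $\Psi,\tau$ and every positive integer $k$, the dynamics started at any legal configuration is within variation distance $Cne^{-ck}$ of $\mu_\Psi^\tau$ after $kn$ steps.*

The *maximal correlation* of $A,B\subseteq\Psi$ is the supremum of $\operatorname{Cov}(f,g)$ under $\mu_\Psi^\tau$, over functions $f$ of $\sigma_A$ and $g$ of $\sigma_B$ with variance at most one.

**Definition 2.2.** *Let $\rho(r)$ be the supremum of the maximal correlation over all $\Psi,\tau$ and all $A,B\subseteq\Psi$ with $\operatorname{dist}(A,B)\ge r$. The system has* $L^2$ spatial mixing *if $\rho(r)\le Ce^{-cr}$ for some $C,c>0$.*

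A *linear statistic* is a sum $F=\sum_{v\in\Psi}\varphi_v(\sigma_v)$. Its *coefficients* are $a_v=\max\varphi_v-\min\varphi_v$. The system is *spectrally independent* if there is $\eta$ such that
$$\operatorname{Var}F\le\eta\sum_v\operatorname{Var}\varphi_v\tag{2}$$
for all $\Psi,\tau$ and all linear statistics. Since $\operatorname{Var}F-\sum_v\operatorname{Var}\varphi_v$ is the quadratic form of the influence matrix of [4, 8], this is equivalent to the usual bound on its largest eigenvalue.

### 2.4 Finite-size criteria

Let $K(R)$ be the supremum of $K_\Psi^\tau$ over all $\Psi$ of diameter at most $R$ and all $\tau$.

**Definition 2.3.** *The graph $G$* admits a finite-size criterion *if for all $q,\beta,K_0$ there is $R$ such that every system on $G$ with parameters $q,\beta$ and with $K(R)\le K_0$ has optimal temporal mixing.*

**Definition 2.4** ([30]; see [24] for this formulation). *The graph $G$ has* Property A *if for every $\epsilon>0$ there are a radius $R$ and probability distributions $m_v$ on $V$, with $m_v$ supported within distance $R$ of $v$, such that $\|m_u-m_v\|_1\le\epsilon$ whenever $u\sim v$.*

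A stronger condition is *finite Assouad–Nagata dimension*. It says that for some $A$ and every integer $w\ge1$, there is a cover of $V$ by sets of diameter at most $Aw$ such that each site lies in at most $A$ sets and each ball of radius $w$ lies within some set. Examples are $\mathbb Z^d$, trees and planar graphs [9].

### 2.5 Results

**Theorem 2.5.** *For a permissive system with bounded potentials on any graph of bounded degree, the following are equivalent.*

(a) *For some $M$, the mixing time is at most $Mn\log(n+1)$ for all $\Psi,\tau$.*

(b) *The system has optimal temporal mixing.*

(c) *The relaxation constants $K_\Psi^\tau$ are bounded.*

(d) *The system is spectrally independent.*

(e) *The system has $L^2$ spatial mixing.*

(f) *$\rho(r)<1$ for some $r\ge1$.*

*The constants in each statement depend only on $\Delta,q,\beta$ and the constants in any other.*

The last sentence makes the theorem meaningful for families of finite graphs. The equivalence of (b), (c) and (d) is known [3, 8, 12]. The hard implication is from (a) to the rest. It is based on the following result, which requires no uniformity over subsets or boundary conditions.

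**Theorem 2.6.** *There is $C=C(\Delta)$ such that the following holds for every $M\ge1$ and $n\ge n_0(\Delta,M)$. If the dynamics for one distribution $\mu_\Psi^\tau$ with $|\Psi|=n$ has mixing time at most $Mn\log n$, then every linear statistic satisfies*
$$\operatorname{Var}F\le CM^2\Big(\sum_va_v^2+n^{1/4}\max_va_v^2\Big).$$

For example, the number of sites with a given spin then has variance $O(n)$. Hayes and Sinclair [18] proved a general $\Omega(n\log n)$ lower bound on the mixing time for bounded degrees. Theorem 2.6 shows that this order is never attained along a sequence of systems with diverging susceptibility.

Our remaining results concern finite-size criteria.

**Theorem 2.7.** *An infinite connected graph of bounded degree admits a finite-size criterion if and only if it has Property A.*

The counterexamples in the absence of Property A are soft systems with edge-dependent potentials and a large but fixed number of spins.

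**Theorem 2.8.** *Let $G$ have bounded degree and finite Assouad–Nagata dimension. There is $c=c(G)>0$ such that every permissive system with bounded potentials on $G$ either has optimal temporal mixing or satisfies $K(R)\ge cR^2$ for all $R$. In particular, on such graphs a mixing time of $o(n\log^2n)$, uniformly in $\Psi$ and $\tau$, implies a mixing time of $O(n\log n)$.*

## 3 Preliminaries

Throughout this section we fix $\mu=\mu_\Psi^\tau$ and write $K=K_\Psi^\tau$. Norms $\|\cdot\|_p$ of functions refer to $\mu$, and $\mathsf T_j$ is the Chebyshev polynomial of degree $j$.

### 3.1 The spectral gap and decay of correlations

The first lemma is an adaptation of [15], with the proof of the detectability lemma of [1] given in [6]. The square root will be essential.

**Lemma 3.1.** *There is $c=c(\Delta)>0$ such that two sets at distance at least $r$ have maximal correlation at most $4\exp(-cr/\sqrt K)$.*

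**Proof:** Split $\Psi$ into $\Delta+1$ independent sets. Let $\Pi$ be the product of all the $E_v$, applied one class after another.

Take $f$ of mean zero, and let $d_u$ be the $L^2$ norm of the change made by $E_u$ while computing $\Pi f$. Then $\sum_ud_u^2=\|f\|_2^2-\|\Pi f\|_2^2$. The norm of $I-E_v$ applied to the current function is zero just after $E_v$ acts. Later it increases by at most $d_u$ when a neighbor $u$ is updated, and it does not increase otherwise. Hence
$$\|\Pi f\|_2^2\le K\mathcal E(\Pi f)\le K\Delta^2\big(\|f\|_2^2-\|\Pi f\|_2^2\big).$$
So on functions of mean zero, $\Pi^*\Pi$ has spectrum in $[0,1-\gamma]$, where $\gamma=1/(1+K\Delta^2)$.

Now let $f,g$ have mean zero and depend on $\sigma_A,\sigma_B$ respectively, with $\operatorname{dist}(A,B)\ge r$. Put $j=\lfloor r/(2\Delta+2)\rfloor$. Updating one class enlarges the set on which a function depends by distance at most one, and updates outside that set do nothing. Thus for $i\le j$, the function $(\Pi^*\Pi)^if$ is obtained from $f$ using only operators $E_v$ with $v\notin B$. These fix $g$, so $\langle(\Pi^*\Pi)^if,g\rangle=\langle f,g\rangle$.

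It follows that $\langle f,g\rangle=\langle p(\Pi^*\Pi)f,g\rangle$ for $p(x)=\mathsf T_j(\frac{x}{1-\gamma})/\mathsf T_j(\frac1{1-\gamma})$. On $[0,1-\gamma]$ we have $|p|\le2(1+\sqrt\gamma)^{-j}$, which gives the result. ■

### 3.2 Moments

The next estimate is of the type introduced by Aida and Stroock [2].

**Lemma 3.2.** *If $p\ge2$ is a power of two, then $\|f-\mu f\|_p^2\le Kp^2\|\Gamma f\|_{p/2}$.*

**Proof:** Assume $\mu f=0$. The case $p=2$ follows from the definition of $K$. For $p\ge4$, we have
$$(|x|^{p/2}-|y|^{p/2})^2\le\tfrac{p^2}4(|x|^{p-2}+|y|^{p-2})(x-y)^2 .$$
By reversibility, $\mathcal E(|f|^{p/2})\le\frac{p^2}2\mu(|f|^{p-2}\Gamma f)$. The definition of $K$ and Hölder's inequality now give
$$\|f\|_p^p\le\|f\|_{p/2}^p+\tfrac12Kp^2\|f\|_p^{p-2}\|\Gamma f\|_{p/2}.$$
Divide by $\|f\|_p^{p-2}$, use $\|f\|_{p/2}\le\|f\|_p$, and apply induction. ■

### 3.3 Bounding the propagation of information

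Let $\delta_uf$ be the largest change in $f$ caused by changing the spin at $u$, over all of $S^\Psi$. For $u\ne w$, let $\delta_{uw}f$ be the largest absolute mixed second difference in the spins at $u$ and $w$. Note that $\Gamma f\le\sum_u(\delta_uf)^2$.

**Lemma 3.3.** *Let $F$ be a linear statistic with coefficient vector $a$, and let $h$ be either $F$ or $LF$. Let $f=\sum_ic_iP_{s_i}h$ be a finite sum with $0\le s_i\le k+1$ and $\sum_i|c_i|\le2\cdot3^k$. Then, for some $C_0=C_0(\Delta)$,*
$$\max_u\delta_uf\le e^{C_0(k+1)}\|a\|_\infty,\qquad \max_x\sqrt{\Gamma(\Gamma f)(x)}\le e^{C_0(k+1)}\|a\|_\infty\|a\|_2 .$$

**Proof:** We use paths of disagreement, as in [13, Lemma 3.1]. In this proof $C$ denotes constants depending only on $\Delta$.

Put $\omega(u,v)=(2\Delta)^{-\operatorname{dist}(u,v)}$ and $\bar a_u=\sum_v\omega(u,v)a_v$. The rows of the symmetric matrix $\omega$ sum to at most $2$. Therefore $\|\bar a\|_2\le2\|a\|_2$ and $\|\bar a\|_\infty\le2\|a\|_\infty$. Also $\bar a_u\le2\Delta\bar a_w$ when $u\sim w$.

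In both cases $h=\sum_vh_v$, where $h_v$ depends on the spins in $N[v]$ and has oscillation at most $2a_v$. Run the continuous-time dynamics from all initial configurations with the same clocks and update variables. Then $h_v(X_s)$ can depend on the initial spin at $u$ only if there is a path $u=u_0,\dots,u_j\in N[v]$ such that the clocks at $u_1,\dots,u_j$ ring in this order before time $s$. The probability of this is at most
$$\sum_{j\ge\operatorname{dist}(u,v)-1}\frac{(\Delta s)^j}{j!}\le e^{C(s+1)}\omega(u,v)^2 .$$
A mixed difference in $u,w$ vanishes unless both corresponding events occur. The probability of both is at most the geometric mean of the two bounds. So, with $B=e^{C(k+1)}$,
$$\delta_uf\le B\bar a_u,\qquad\delta_{uw}f\le B\sum_v\omega(u,v)\omega(w,v)a_v .$$
This gives the first assertion, and also $\sum_u\delta_{uw}f\le2B\bar a_w$.

The update probabilities at $u$ do not depend on the spin at $w$ unless $u\in N[w]$. Hence
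$$\delta_w(\Gamma f)\le\sum_{u\in N[w]}(\delta_uf)^2+\sum_{u\notin N[w]}\delta_uf\,\delta_{uw}f\le CB^2\|a\|_\infty\bar a_w .$$
Summing the squares over $w$ gives the second assertion. ■

## 4 From Temporal to Spatial Mixing

In this section we prove Theorem 2.6 and deduce that (a) implies (d). Spatial mixing will then follow in Sect. 5.

**Proof of Theorem 2.6:** The idea is related to Wilson's lower bound method [28]. A linear statistic of large variance decays slowly, so the dynamics ought to remember an unusually large initial value of it. However, $F$ is not an eigenfunction, and by the mixing time information may have crossed the whole graph. We therefore replace the evolution for time $T$ by a combination of evolutions for much shorter times, to which Lemma 3.3 applies. Rapid mixing forces the resulting function to be small outside an extremely rare set. We then show that it fluctuates too steadily for this to be possible.

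We turn to the details. Constants $C$ depend only on $\Delta$, and $n$ is large in terms of $\Delta$ and $M$. By scaling and centering, assume that
$$\mu F=0,\qquad\|a\|_2\le1,\qquad\|a\|_\infty\le n^{-1/8}.$$
We must show that $\operatorname{Var}F\le CM^2$. Note that $\mathcal E(F)\le1$, $\mathcal E(LF)\le C$ and $\mu(LF)=0$.

Let $T=\lceil6M\log n\rceil$. After three mixing times the discrete chain is within $1/8$ of $\mu$. The continuous-time chain makes at least this many updates by time $T$ with probability at least $7/8$. Thus
$$\|P_T(x,\cdot)-\mu\|_{TV}\le\tfrac14\ \text{ for all legal }x,\qquad\text{and hence}\qquad K\le2T.\tag{3}$$
The second assertion follows by applying the first to an eigenfunction.

*Step 1: polynomial approximation.* Choose $\kappa=\kappa(\Delta)\le1/100$ so that $k=\lfloor\kappa\log n\rfloor$ satisfies $e^{C_0(k+1)}\le n^{1/40}$. Put $\xi=\kappa^2/(64M)$, and let $p$ be a power of two in $[n^\xi,2n^\xi]$. Lemmas 3.2 and 3.3 show that every $f$ of the form in Lemma 3.3 satisfies
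$$\max_u\delta_uf\le n^{-1/10},\qquad\|\Gamma f-\mathcal E(f)\|_p\le p\sqrt K\,n^{-1/10}\le n^{-1/20}.\tag{4}$$

Let $(Z_j)$ be simple random walk on $\mathbb Z$. We use the identity $x^j=\mathbb E\,\mathsf T_{|Z_j|}(x)$, as in Carne [11]. For $0\le j\le T$ define
$$\pi_j(x)=\mathbb E\big[\mathsf T_{|Z_j|}(x)\,\mathbf 1\{|Z_j|\le k\}\big].$$
This polynomial has degree at most $k$, and its coefficients have absolute sum at most $3^k$. On $[0,1]$ it satisfies
$$|\pi_j(x)|\le1,\qquad|\pi_j(x)-x^j|\le2e^{-k^2/(2T)}\le n^{-4\xi}.\tag{5}$$

Fix $h\in\{F,LF\}$, and put
$$g_j=\pi_j(P_1)h,\qquad r_j=g_{j+1}-P_1g_j .$$
Then $g_0=h$. The estimates (4) apply to $r_j$, and to $P_sg_j$ for $0\le s\le1$. By (5) and the spectral theorem,
$$\mu r_j=0,\qquad\mathcal E(r_j)\le Cn^{-8\xi},\qquad\mathcal E(P_sg_j)\le C.$$
Lemma 3.2 and (4) now give
$$\|r_j^2\|_p\le4Kp^2\big(Cn^{-8\xi}+n^{-1/20}\big)\le1 .$$
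Since $P_t$ contracts $L^p(\mu)$, the conditional variance
$$V_j:=P_1(g_j^2)-(P_1g_j)^2=2\int_0^1P_{1-s}\Gamma(P_sg_j)\,ds$$
satisfies $\|V_j\|_p\le C$.

*Step 2: rapid mixing makes $g_T$ small.* Let $(X_t)$ be the continuous-time chain started at $x$. Write
$$h(X_T)-g_T(x)=\sum_{j=0}^{T-1}\big[g_j(X_{T-j})-g_{j+1}(X_{T-j-1})\big].$$
Given $X_{T-j-1}=y$, the $j$th term has second moment $V_j(y)+r_j(y)^2$. By Cauchy–Schwarz,
$$D(x):=\mathbb E_x\big(h(X_T)-g_T(x)\big)^2\le T\sum_{j=0}^{T-1}P_{T-j-1}(V_j+r_j^2)(x).$$
So $\|D\|_p\le CT^2$, and $D\le2CT^2$ outside a set of $\mu$-measure at most $2^{-p}$.

For legal $x$ outside this set, Chebyshev's inequality gives $|h(X_T)-g_T(x)|\le2\sqrt{2C}\,T$ with probability at least $3/4$. Also $\mu(|h|\le2\|h\|_2)\ge3/4$, so by (3) we have $|h(X_T)|\le2\|h\|_2$ with probability at least $1/2$. These two events intersect, and $\|h\|_2^2\le K\mathcal E(h)\le CT$. Therefore $|g_T(x)|$ is at most a constant times $T$.

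Now put $g=\pi_T(P_1)F$, so that $Lg=\pi_T(P_1)LF$. Applying the above to both choices of $h$, we obtain
$$\mu\big(|g|>m\ \text{ or }\ |Lg|>m\big)\le2\cdot2^{-p},\tag{6}$$
where $m\ge1$ is a constant times $T$.

*Step 3: large variance makes $g$ fluctuate.* Suppose for a contradiction that $\operatorname{Var}F\ge56M/\xi$. This threshold is a constant times $M^2$. Jensen's inequality for the spectral measure of $F$, together with $T\le7M\log n$, gives
$$\operatorname{Var}(P_TF)\ge\operatorname{Var}F\cdot\exp\Big(-\frac{2T\mathcal E(F)}{\operatorname{Var}F}\Big)\ge n^{-\xi/4}.$$
Thus $\mathcal E(P_TF)\ge n^{-\xi/4}/K$. By (5), $\mathcal E(g-P_TF)\le n^{-8\xi}$. It follows that
$$\gamma:=\mathcal E(g)\ge n^{-\xi/3}.$$
By (4), $\mu(\Gamma g<\gamma/2)\le2^{-p}$. So the set
$$\Omega_0=\{|g|\le m,\ |Lg|\le m,\ \Gamma g\ge\gamma/2\}$$
satisfies
$$\mu(\Omega_0^c)\le3\cdot2^{-n^\xi}.\tag{7}$$

*Step 4: the contradiction.* Let $\theta=6m/\gamma$. Define $\Phi(z)=e^{\theta z}$ for $z\le m+1$, and continue $\Phi$ along its tangent line for $z>m+1$. By (4), a single update changes both $g$ and $\theta g$ by at most one. Since $e^z\ge1+z+z^2/3$ for $|z|\le1$, on $\Omega_0$ we have
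$$L\Phi(g)\ge e^{\theta g}\big(\theta Lg+\tfrac23\theta^2\Gamma g\big)\ge\theta m\,e^{-\theta m}.$$
At every configuration, $|L\Phi(g)|\le n\theta e^{\theta(m+1)}$. Stationarity gives $\mu(L\Phi(g))=0$, and $\mu(\Omega_0)\ge1/2$. Therefore
$$\mu(\Omega_0^c)\ge\frac1{2n}e^{-\theta(2m+1)}\ge\exp(-n^{\xi/2}),$$
because $\theta m\le6m^2n^{\xi/3}$ and $m=O(M\log n)$. This contradicts (7). ■

It remains to handle statistics that concentrate on a small set of sites. Here we use the uniformity over subsets and boundary conditions.

**Lemma 4.1.** *If (a) holds, there is $\eta=\eta(\Delta,M)$ such that $\operatorname{Var}F\le\eta\sum_va_v^2$ for all $\Psi,\tau$ and all linear statistics.*

**Proof:** We split $F$ into a part supported on a much smaller subset, which is handled inductively, and a part with small coefficients, which is handled by Theorem 2.6. Lemma 3.1 makes the two parts almost uncorrelated.

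Let $\eta_0$ be the constant $C(2M)^2$ from Theorem 2.6, where we may assume $M\ge1$. Let $\eta(x)$ be the least number at least $\eta_0$ for which the desired inequality holds whenever $|\Psi|\le x$. By Cauchy–Schwarz, $\eta(x)\le\max\{\eta_0,x\}$.

Take $|\Psi|=n$ large and $\|a\|_2=1$. Put
$$A=\{v:a_v>n^{-1/6}\},\qquad w=\lceil(\log n)^{3/4}\rceil,\qquad J=\lfloor(\log n)^{1/5}\rfloor .$$
Let $A_i$ be the set of sites of $\Psi$ within distance $iw$ of $A$. Since $|A|\le n^{1/3}$ and $Jw=o(\log n)$, we have $|A_J|\le\sqrt n$. Choose $0\le i<J$ such that $\sum_{v\in A_{i+1}\setminus A_i}a_v^2\le1/J$. Write $F=F_1+F_2+F_3$ according to the partition
$$A_i,\qquad A_{i+1}\setminus A_i,\qquad\Psi\setminus A_{i+1}.$$

By (3), $K_\Psi^\tau=O(M\log n)$. Lemma 3.1 therefore bounds the maximal correlation of $A_i$ and $\Psi\setminus A_{i+1}$ by $4\exp(-c'(\log n)^{1/4})\le1/J$, where $c'=c'(\Delta,M)>0$. Conditioning on the spins outside $A_{i+1}$ gives
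$$\operatorname{Var}F_1\le\eta(\sqrt n)\sum_{v\in A_i}a_v^2+J^{-2}\operatorname{Var}F_1 .$$
The coefficients of $F_2$ and $F_3$ are at most $n^{-1/6}$. By Theorem 2.6,
$$\operatorname{Var}F_2\le\eta_0\big(J^{-1}+n^{-1/12}\big),\qquad\operatorname{Var}F_3\le\eta_0\Big(\sum_{v\notin A_{i+1}}a_v^2+n^{-1/12}\Big).$$
Consequently
$$\operatorname{Var}(F_1+F_3)\le(1+J^{-1})(\operatorname{Var}F_1+\operatorname{Var}F_3)\le\frac{1+n^{-1/12}}{1-J^{-1}}\,\eta(\sqrt n).$$
The triangle inequality for standard deviations gives $\operatorname{Var}F\le(1+O(J^{-1/2}))\,\eta(\sqrt n)$.

Applying this for every $n\in(x,x^2]$, we find
$$\eta(x^2)\le\big(1+O((\log x)^{-1/10})\big)\,\eta(x)\qquad\text{for }x\ge x_0(\Delta,M).$$
The product of these factors along $x=x_0^{2^j}$ converges, so $\eta$ is bounded. ■

We may change $\varphi_v$ on spins of probability zero so that its maximum and minimum are attained with positive probability. Then (1) gives $\operatorname{Var}\varphi_v\ge b^2a_v^2$. Thus Lemma 4.1 proves that (a) implies (d).

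## 5 From Spatial to Temporal Mixing

We first show that a bound on the maximal correlation at a single distance gives spectral independence. The random splitting in the proof is due to Bradley [10].

**Lemma 5.1.** *If $\rho(r)\le\rho<1$, then (2) holds with $\eta=\Delta^r\frac{1+\rho}{1-\rho}$.*

**Proof:** Partition $\Psi$ into at most $\Delta^r$ classes so that distinct sites in a class are at distance at least $r$. Fix a class $A$, and put $F_A=\sum_{v\in A}\varphi_v$. Split $A$ uniformly at random into two parts, and let $F',F''$ be the corresponding sums.

For every splitting, $2|\operatorname{Cov}(F',F'')|\le\rho(\operatorname{Var}F'+\operatorname{Var}F'')$. Hence
$$\operatorname{Var}F_A\le\frac{1+\rho}{1-\rho}\operatorname{Var}(F'-F'').$$
The average of $\operatorname{Var}(F'-F'')$ over splittings is $\sum_{v\in A}\operatorname{Var}\varphi_v$. Summing over classes with Cauchy–Schwarz proves the lemma. ■

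We now quote the theorem that converts spectral independence into temporal mixing. Write $\operatorname{Ent}f=\mu(f\log(f/\mu f))$.

**Theorem 5.2** ([12]; [8, Theorem 1.7]). *Let $\mu$ be a Gibbs distribution on a finite graph of maximum degree $\Delta$. Suppose that under every feasible pinning, (1) and (2) hold and the legal configurations are connected under single-site changes. Then, for some $C=C(\Delta,b,\eta)$ and all $f\ge0$,*
$$\operatorname{Ent}f\le C\sum_v\mu\big(f\log(f/E_vf)\big).$$

**Proof of Theorem 2.5:** Assume (d). Linearizing Theorem 5.2 around $f=1$ gives (c). By convexity, the same theorem shows that each step of the dynamics multiplies the relative entropy by at most $1-1/(Cn)$. By (1), the initial relative entropy is at most $n\log(1/b)$. Pinsker's inequality therefore gives (b).

Clearly (b) implies (a), and Sect. 4 shows that (a) implies (d). Finally, (c) implies (e) by Lemma 3.1, (e) implies (f), and (f) implies (d) by Lemma 5.1. Each step has the stated dependence of constants. ■

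**Remark:** For soft systems, (a) also implies strong spatial mixing in the sense of [13, Definition 2.2], on every graph of bounded degree and without the volume prefactor. Suppose that $\tau,\tau'$ differ only at $u$. Both $\mu_\Psi^\tau$ and $\mu_\Psi^{\tau'}$ are obtained from one Gibbs distribution on $\Psi\cup\{u\}$ by conditioning on a value of $\sigma_u$ of probability at least $b$. Their projections on $\Lambda\subseteq\Psi$ are therefore within variation distance $b^{-1/2}\rho(\operatorname{dist}(u,\Lambda))$.

## 6 Finite-Size Criteria: Graphs with Property A

Theorem 2.8 and one direction of Theorem 2.7 follow from a weighted version of Knabe's argument [19].

**Lemma 6.1.** *Suppose we have a countable family of sets $\Lambda_z$ of diameter at most $R$, weights $t_z>0$, and functions $\chi_z:V\to[0,1]$ vanishing outside $\Lambda_z$. Assume that for every site $v$ and every edge $uv$,*
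$$\sum_zt_z\mathbf 1\{v\in\Lambda_z\}\le A,\qquad\sum_zt_z\chi_z(v)\ge1,\qquad\sum_zt_z(\chi_z(u)-\chi_z(v))^2\le\epsilon .$$
*Then, for all $\Psi,\tau$,*
$$\frac1{K_\Psi^\tau}\ge\frac1{A^2K(R)}-\frac{\Delta\epsilon}{2A}.$$

**Proof:** Since $A\ge1$ and $K(R)\ge1$, we may assume $K_\Psi^\tau>1$. Let $f$ be a unit eigenfunction of $-L$ with eigenvalue $\lambda=1/K_\Psi^\tau$. For $v\in\Psi$, put
$$f_v=(I-E_v)f,\qquad e_v=\|f_v\|_2^2,\qquad g_z=\sum_v\chi_z(v)f_v .$$
Then $\sum_vf_v=\lambda f$, $\langle f_v,f\rangle=e_v$ and $\sum_ve_v=\lambda$. Expanding the inner products gives
$$\|g_z\|_2^2=\lambda\sum_v\chi_z(v)^2e_v-\frac12\sum_{u,v}(\chi_z(u)-\chi_z(v))^2\langle f_u,f_v\rangle .$$
For nonadjacent $u,v$ the projections commute, so $\langle f_u,f_v\rangle\ge0$. For adjacent $u,v$ we use $\langle f_u,f_v\rangle\ge-(e_u+e_v)/2$. Thus
$$\sum_zt_z\|g_z\|_2^2\le A\lambda^2+\Delta\epsilon\lambda/2 .$$

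Let $f^z$ be the conditional expectation of $f$ given the spins outside $\Lambda_z$. Then $\langle g_z,f^z\rangle=0$, and $\|f-f^z\|_2^2\le K(R)\sum_{v\in\Lambda_z\cap\Psi}e_v$. By Cauchy–Schwarz,
$$\lambda\le\sum_zt_z\langle g_z,f-f^z\rangle\le\big(A\lambda^2+\Delta\epsilon\lambda/2\big)^{1/2}\big(AK(R)\lambda\big)^{1/2}.$$
Squaring and rearranging proves the lemma. ■

**Proof of Theorem 2.7, sufficiency:** Given $K_0\ge1$, take distributions $m_v$ as in Definition 2.4, with $\epsilon=1/(\Delta K_0)$ and radius $R_0$.

For each site $z$ and each $t>0$, consider the set $\{v:m_v(z)>t\}$ with its indicator function and weight $dt$. For each $z$ there are only finitely many distinct such sets, and their diameters are at most $2R_0$. The three sums in Lemma 6.1 equal $1$, $1$ and $\|m_u-m_v\|_1$ respectively.

Hence $K(2R_0)\le K_0$ implies $K_\Psi^\tau\le2K_0$ for all $\Psi,\tau$. Theorem 2.5 then gives optimal temporal mixing. ■

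**Proof of Theorem 2.8:** Take the cover $(\Lambda_z)$ at scale $w$. Set $t_z=1$ and
$$\chi_z(v)=\min\{1,\operatorname{dist}(v,V\setminus\Lambda_z)/w\}.$$
Lemma 6.1 applies with $R=Aw$ and $\epsilon=2A/w^2$. If $K(Aw)\le w^2/(2\Delta A^2)$ for some $w$, all relaxation constants are bounded, and Theorem 2.5 applies. Otherwise $K(R)\ge cR^2$ for all $R$, since $K(R)$ is nondecreasing and at least one.

For the last assertion, a mixing time $t$ on $n$ sites gives a relaxation constant $O(1+t/n)$ [20, Chapter 12]. A set of diameter $R$ has at most $\Delta^{R+1}$ sites. So a mixing time of $o(n\log^2n)$ implies $K(R)=o(R^2)$. ■

## 7 Finite-Size Criteria: Graphs without Property A

Call a nonempty finite graph $H$ *$(\epsilon,\ell)$-expanding* if every set $X$ of at most $\ell$ vertices has at least $\epsilon|X|$ edges of $H$ leaving it. Such a graph has more than $\ell$ vertices. We use the following theorem of Elek, stated in contrapositive form.

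**Theorem 7.1** ([14]). *If an infinite connected graph of bounded degree does not have Property A, then there is $\epsilon_0>0$ such that it contains an $(\epsilon_0,\ell)$-expanding finite subgraph for every $\ell$.*

These subgraphs can be made to avoid any given finite set $Z$, at the cost of halving both parameters. To see this, let $H$ be $(\epsilon_0,\ell)$-expanding with $\ell\ge4\Delta|Z|/\epsilon_0$, and write $e(\cdot,\cdot)$ for the number of edges of $H$ between two sets. Among sets $Y$ with $Z\cap V(H)\subseteq Y\subseteq V(H)$ and $|Y|\le\ell$, choose one minimizing
$$e(Y,V(H)\setminus Y)-\epsilon_0|Y|/2 .$$
The minimum is at most $\Delta|Z|$ and at least $\epsilon_0|Y|/2$, so $|Y|\le\ell/2$. Comparing $Y$ with $Y\cup X$ shows that every set $X$ of at most $\ell/2$ vertices in $H-Y$ has at least $\epsilon_0|X|/2$ edges leaving it in $H-Y$.

**Proof of Theorem 2.7, necessity:** The idea is to place on each expanding subgraph a ferromagnet that is slightly below its mean-field critical temperature. On small subsets the expansion weakens the interaction enough for path coupling to apply.

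Let $\epsilon=\epsilon_0/2$, and fix any $R$. By the preceding argument, $G$ contains vertex-disjoint subgraphs $H_1,H_2,\dots$ such that $H_j$ is $(\epsilon,\Delta^{R+j+1})$-expanding. Let $d_u$ be the degree of $u$ in its subgraph. Let $\mathcal A_j$ be the matrix with entry $(d_ud_v)^{-1/2}$ for each edge $uv$ of $H_j$, and zero elsewhere. Its largest eigenvalue is $1$, with eigenvector $(\sqrt{d_u})$.

By Cheeger's inequality with Dirichlet boundary conditions (see [21, Chapter 6]),
$$\|\mathcal A_j|_Y\|\le\alpha:=1-\frac{\epsilon^2}{2\Delta^2}\qquad\text{whenever }|Y|\le\Delta^{R+j+1}.\tag{8}$$
Choose $\theta\in(1,2]$ with $\theta\alpha<1$. Put $c_0=(\theta-1)^2/(8\Delta)$, and choose an integer $N$ with $\log(N+1)\le c_0N/2$.

Take $S=\{-1,1\}^N$, and let $m_u$ be the average of the $N$ coordinates of the spin at $u$. On each edge of each $H_j$, set
$$U_{uv}=-\theta N\,m_um_v/\sqrt{d_ud_v}.$$
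All other potentials are zero. The parameters $q=2^N$ and $\beta=2N$ do not depend on $R$.

**Claim 1.** $K(R)\le1/(1-\theta\alpha)$.

**Proof of Claim 1:** We use path coupling with eigenvector weights, as in Hayes [17]. Let $\Psi$ have diameter at most $R$, and let $\mathcal A$ be the restriction to $\Psi$ of the direct sum of the $\mathcal A_j$, extended by zero. By (8) and the Perron–Frobenius theorem applied to each component, there is a positive vector $w$ with $\mathcal Aw\le\alpha w$. Measure distance between configurations by counting disagreeing coordinates, with weight $w_v$ at site $v$.

When $u$ is updated, its coordinates are drawn independently with mean $\tanh(\theta\sum_v(\mathcal A_j)_{uv}m_v)$ if $u\in H_j$, and with mean zero if $u$ is in no $H_j$. One disagreeing coordinate at $v$ therefore creates at most $\theta\mathcal A_{uv}$ disagreeing coordinates at $u$ in expectation. An update at $v$ removes the disagreement. So one step contracts the expected distance by the factor $1-(1-\theta\alpha)/|\Psi|$. Such a contraction bounds the spectral gap from below by $(1-\theta\alpha)/|\Psi|$ [20, Theorem 13.1]. □

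**Claim 2.** *The relaxation constant on $V(H_j)$ is at least $c_0(\theta\alpha)^{-2j}$.*

**Proof of Claim 2:** Write $\mathcal A=\mathcal A_j$ and $n=|V(H_j)|$. The Gibbs distribution $\mu$ on $V(H_j)$ does not depend on the boundary condition. It has density $Z^{-1}\exp(\frac{\theta N}2\langle m,\mathcal Am\rangle)$ with respect to the uniform distribution $\nu$.

Apply the Gibbs variational principle to the product distribution whose coordinates at $u$ have mean $x_u$, where $x_u=\sqrt{(\theta-1)d_u/(2\Delta)}$. The relative entropy of each coordinate is at most $(x_u^2+x_u^4)/2$, and $\mathcal Ax=x$. Therefore
$$\log Z\ge\frac N2\sum_u\big((\theta-1)x_u^2-x_u^4\big)\ge c_0Nn .$$

Each $m_u$ has $N+1$ possible values, and $\nu(m_u=y)\le e^{-Ny^2/2}$. Hence $\nu(e^{N\|m\|^2/2})\le(N+1)^n$. By Jensen's inequality under $\mu$,
$$\frac N2\,\mu\big(\langle m,(\theta\mathcal A-I)m\rangle\big)\ge\log Z-n\log(N+1)\ge\frac{c_0Nn}2 .$$
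Let $\Pi$ project onto the eigenvectors of $\mathcal A$ with eigenvalue greater than $1/\theta$. Since $\theta\mathcal A-I\preceq\Pi$, we obtain $\mu(\|\Pi m\|^2)\ge c_0n$.

A closed walk of length $2j$ stays within distance $j$ of its starting point. By (8), each diagonal entry of $\mathcal A^{2j}$ is therefore at most $\alpha^{2j}$. Thus
$$\operatorname{rank}\Pi\le\theta^{2j}\operatorname{tr}\mathcal A^{2j}\le n(\theta\alpha)^{2j}.$$
It follows that some unit vector $\psi$ satisfies $\mu(\langle\psi,m\rangle^2)\ge c_0(\theta\alpha)^{-2j}$. The linear statistic $F=\langle\psi,m\rangle$ has mean zero by spin-flip symmetry, and $\mathcal E(F)\le1$. This proves the claim. □

By Claim 2 and Theorem 2.5, the system does not have optimal temporal mixing. By Claim 1, it satisfies $K(R)\le K_0$ with $K_0=1/(1-\theta\alpha)$. Since $q,\beta,K_0$ are fixed and $R$ is arbitrary, $G$ admits no finite-size criterion. ■
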